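# Using Linking Variables to Tighten Single-Scenario Relaxations of the Stochastic Single Node Flow Polytope with Nonpositive Demands

Claude

*Autonomous unpublished manuscript*

## Abstract

Single-scenario inequalities preserve the L-shaped structure of a stochastic mixed-integer program, but they need not describe its convex hull, even when every single-scenario facet is a facet of that hull. We ask how many first-stage variables, chosen independently of the objective, must be added before they do. For the stochastic single node fixed-charge flow polytope with $N$ arcs and nonpositive demands, we show that $2^{O(\min\{N,\sqrt{N/\varepsilon}\})}$ variables describe the hull up to a factor $1+\varepsilon\le 2$ on the flows, for all capacities and any number of scenarios. For large $N$, the order of the exponent is optimal whenever $\varepsilon$ is at most a fixed constant smaller than $1/(e-1)$. For $\varepsilon\le 1/12$, two scenarios and capacities in $\{1,2\}$ already give this lower bound. In the same range of $\varepsilon$ as the lower bound, the monomial Lagrangian hierarchy needs level $\Theta(\min\{N,\sqrt{N/\varepsilon}\})$ in the worst case. With sufficiently many scenarios, the lower bound extends to every convex L-shaped extended formulation.

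## 1. Introduction and Background

In a two-stage stochastic mixed-integer program, the scenarios interact only through the first-stage variables. Decomposition algorithms such as the L-shaped method (Van Slyke and Wets, 1969) and dual decomposition (Carøe and Schultz, 1999) depend on this structure. Mildebrath et al. (2019) studied the valid inequalities that respect it, using the stochastic single node fixed-charge flow (S-SFCF) polytope as their model.

A node has outgoing arcs $\mathcal N^+$ and incoming arcs $\mathcal N^-$, with $N$ arcs in all. Scenario $k\in\mathcal K=\{1,\dots,K\}$ has capacities $u_i^k>0$, demand $d^k$, and feasible set

$$
\mathcal X^k=\Big\{(x,y^k)\in\{0,1\}^N\times\mathbb R^N \;\Big|\; \sum_{i\in\mathcal N^+}y_i^k-\sum_{i\in\mathcal N^-}y_i^k\ge d^k,\quad 0\le y_i^k\le u_i^kx_i\ \text{ for all } i\Big\}.
$$

The S-SFCF polytope $\mathcal S^{\rm ext}$ is the convex hull of the points $(x,y)=(x,y^1,\dots,y^K)$ with $(x,y^k)\in\mathcal X^k$ for every $k$. The single-scenario relaxation $\mathcal S^k$ imposes only $(x,y^k)\in\mathcal D^k:=\operatorname{conv}(\mathcal X^k)$. **Except in Corollary 1, we assume that $d^k\le0$ for all $k$.** Every design $x\in\{0,1\}^N$ then admits the zero flow.

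Mildebrath et al. (2019, Proposition 10) prove that when all demands are negative, every facet of $\mathcal D^k$ yields a facet of $\mathcal S^{\rm ext}$. Their Proposition 1 also asserts that $\mathcal S^{\rm ext}=\bigcap_k\mathcal S^k$. Their facet results need only the inclusion "$\subseteq$", and the reverse inclusion is false (Example 1). It becomes true once enough redundant first-stage variables are added. This raises the question that we study: *how many variables must be added for single-scenario inequalities to describe $\mathcal S^{\rm ext}$, exactly or approximately?*

A *lifting* is a map $\phi:\{0,1\}^N\to\mathbb R^m$. It replaces $\mathcal D^k$ by

$$
\mathcal D^k_\phi=\operatorname{conv}\{(x,\phi(x),y^k)\mid (x,y^k)\in\mathcal X^k\}.
$$

The *monomial lifting of degree $t$* lists the products of at most $t$ of the $x_i$. More generally, an *L-shaped formulation with $m$ linking variables* consists of arbitrary convex sets $\mathcal Q^k\subseteq\mathbb R^N\times\mathbb R^m\times\mathbb R^N$, and it defines

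$$
\mathcal R=\{(x,y)\mid \text{there is } z\in\mathbb R^m \text{ with } (x,z,y^k)\in\mathcal Q^k\text{ for all }k\in\mathcal K\}.
$$

A lifting is the case $\mathcal Q^k=\mathcal D^k_\phi$. The complexity of the individual blocks is unrestricted. The formulation is *$\varepsilon$-accurate* if

$$
\mathcal S^{\rm ext}\subseteq\mathcal R\qquad\text{and}\qquad \big(x,\,y/(1+\varepsilon)\big)\in\mathcal S^{\rm ext}\ \text{ for all }(x,y)\in\mathcal R. \tag{1}
$$

The second condition says that every valid inequality $\sum_k(q^k)^Ty^k\le\ell(x)$ for $\mathcal S^{\rm ext}$, with $\ell$ affine, holds on $\mathcal R$ after $\ell$ is multiplied by $1+\varepsilon$. We write

$$
\tau=\min\{N,\sqrt{N/\varepsilon}\},\qquad\text{with }\tau=N\text{ for }\varepsilon=0.
$$

Several papers study single-scenario relaxations in the original variables. Karagoz et al. (2024) characterize facet preservation for general recourse, and Dey et al. (2018) bound the strength of scenario-specific cuts. The work closest to ours is that of Cifuentes et al. (2025), whose redundant coupling constraints correspond to our liftings. They show that the full set of monomials closes the duality gap, and they give multiplicative bounds at each level of the monomial hierarchy for binary packing and covering problems. Zhang and Jiang (2026) obtain strong duality from nonlinear regularizers fitted to the objective. We know of no earlier subexponential lifting with guarantee (1) for arbitrarily small fixed $\varepsilon$, and of no earlier lower bound for arbitrary liftings.

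Our tools come from approximation on the Boolean cube. Square-root degree bounds for the OR function go back to Linial and Nisan (1990) and Nisan and Szegedy (1994). The corresponding rank bounds for set disjointness follow from Razborov (2003) and Aaronson and Ambainis (2005). The rate $\sqrt{N/\varepsilon}$ also arises in quantum counting and summation (Nayak and Wu, 1999; van Apeldoorn et al., 2024). We credit individual techniques where they are used.

We make three contributions.

1. For $0\le\varepsilon\le1$, one lifting with $2^{O(\tau)}$ variables is $\varepsilon$-accurate for every instance with $N$ arcs and nonpositive demands. So is the monomial lifting of degree $O(\tau)$ (Theorem 1).
2. Both bounds are optimal up to the constant multiplying $\tau$, for large $N$ and $\varepsilon\le\bar\varepsilon<1/(e-1)$ with $\bar\varepsilon$ fixed. Once $K$ exceeds a constant, arbitrary L-shaped formulations need $\min\{2^{\Omega(\tau)},K/N^{O(1)}\}$ linking variables in the worst case (Theorem 2).
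3. With arcs in both directions, every fixed $\varepsilon$, however large, requires liftings with $2^{N^{\Omega(1)}}$ variables in the worst case (Theorem 3).

Section 2 relates formulations to recourse functions. Sections 3 and 4 prove the upper and lower bounds, and Section 5 lists open questions. Five technical lemmas are proved in the electronic companion.

## 2. The Relationship Between L-Shaped Formulations and Recourse Functions

**Example 1.** Take three incoming arcs with capacities $(1,1,2)$ in both of two scenarios, and let $d^1=-1$ and $d^2=-2$. Checking the eight designs shows that

$$
y_1^1+y_2^1+y_1^2+y_2^2+y_3^2\le 1+x_1+x_2+x_3
$$

is valid for $\mathcal S^{\rm ext}$. It is violated by $x=(\frac12,\frac12,\frac12)$, $y^1=(\frac12,\frac12,0)$, $y^2=(\frac12,\frac12,1)$. However, $(x,y^1)$ is the midpoint of feasible points with designs $(1,0,1)$ and $(0,1,0)$. Likewise, $(x,y^2)$ is the midpoint of feasible points with designs $(1,1,0)$ and $(0,0,1)$. Hence $\mathcal S^{\rm ext}\ne\mathcal S^1\cap\mathcal S^2$.

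A *recourse function* of scenario $k$ is a function on $\{0,1\}^N$ of the form

$$
f(x)=\max\{q^Ty^k\mid(x,y^k)\in\mathcal X^k\},
$$

where $q\in\mathbb R^N$ is a vector of prices. An inequality $\sum_k(q^k)^Ty^k\le\ell(x)$ is valid for $\mathcal S^{\rm ext}$ exactly when the corresponding recourse functions satisfy $\sum_kf_k\le\ell$ on $\{0,1\}^N$. Let $V_\phi$ be the span of the functions $1,x_1,\dots,x_N,\phi_1,\dots,\phi_m$.

**Proposition 1.** *Suppose that for every recourse function $f$ of every scenario there is $g\in V_\phi$ with $f\le g\le(1+\varepsilon)f$. Then $\phi$ is $\varepsilon$-accurate.*

*Proof.* Clearly $\mathcal S^{\rm ext}\subseteq\mathcal R$. Let $(x,y)\in\mathcal R$ have witness $z$. Each $(x,z,y^k)$ is a convex combination of lifted feasible points, which induces a distribution $\nu_k$ on designs. All the $\nu_k$ give the same expectation to each member of $V_\phi$. For any valid inequality as above,

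$$
\sum_k(q^k)^Ty^k\le\sum_k\mathbb E_{\nu_k}f_k\le\sum_k\mathbb E_{\nu_k}g_k=\mathbb E_{\nu_1}\sum_kg_k\le(1+\varepsilon)\,\mathbb E_{\nu_1}\ell=(1+\varepsilon)\ell(x).\qquad\square
$$

The next result gives a necessary condition for accuracy. It also shows that an arbitrary formulation behaves like a lifting in all but $m$ scenarios. That part follows the usual proof of Lovász's colorful Helly theorem (see Bárány, 1982).

**Proposition 2.** *Given an $\varepsilon$-accurate L-shaped formulation with $m$ linking variables, there are a map $\phi:\{0,1\}^N\to\mathbb R^m$ and sets $E(x)\subseteq\mathcal K$ with $|E(x)|\le m$ that have the following property. Let $\emptyset\ne\mathcal J\subseteq\mathcal K$, let $f_k$ be a recourse function of scenario $k\in\mathcal J$, and let $\ell$ be affine with $\sum_{k\in\mathcal J}f_k\le\ell$. Then there are $g_k\in V_\phi$ such that*

$$
\sum_{k\in\mathcal J}g_k=(1+\varepsilon)\ell,\qquad g_k(x)\ge f_k(x)\ \text{ whenever }k\in\mathcal J\setminus E(x).
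$$

*If the formulation is a lifting, then $\phi$ may be taken to be that lifting, with every $E(x)$ empty.*

*Proof.* We may assume that the $\mathcal Q^k$ are polytopes with a common projection onto $(x,z)$. This already holds for a lifting. In general, choose a witness $z$ for each vertex $(x,y)$ of $\mathcal S^{\rm ext}$, and replace $\mathcal Q^k$ by the convex hull of the resulting points $(x,z,y^k)$. This preserves (1).

We first find $\phi$ and $E$ such that

$$
(x,\phi(x),y^k)\in\mathcal Q^k\quad\text{whenever }(x,y^k)\in\mathcal X^k\text{ and }k\notin E(x). \tag{2}
$$

For a lifting there is nothing to prove. Otherwise fix a design $x$. Each choice of a vertex $y^k$ of every scenario's flow polytope at $x$ has a nonempty polytope of witnesses $z$. Take a choice for which the minimum-norm witness has the largest Euclidean norm, and call that witness $\phi(x)$.

By the optimality conditions and Carathéodory's theorem, $\phi(x)$ is already the minimum-norm solution of at most $m$ of the defining inequalities. Let $E(x)$ be the set of scenarios from which they come. Now change the vertex chosen for some $k\notin E(x)$. The new minimum-norm witness satisfies those inequalities and has norm at most $\|\phi(x)\|$, so it equals $\phi(x)$. Convexity gives (2).

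Because the projections agree, every solution of the system $(x,z,y^k)\in\mathcal Q^k$, $k\in\mathcal J$, extends to all scenarios. By (1), this system implies $\sum_{k\in\mathcal J}(q^k)^Ty^k\le(1+\varepsilon)\ell(x)$. Farkas' lemma writes that inequality as a sum of inequalities $(q^k)^Ty^k\le h_k(x,z)$, where $h_k$ is affine and the $k$th inequality is valid for $\mathcal Q^k$. Set $g_k(x)=h_k(x,\phi(x))$ and apply (2). $\square$

Call $b+\sum_ia_ix_i$ a *nonnegative form* if $b\ge0$ and all $a_i\ge0$.

**Proposition 3.** *Every recourse function is a finite nonnegative combination of functions $\min\{X,Y\}$, where $X$ and $Y$ are nonnegative forms.*

*Proof.* Drop the scenario index. For $\theta\ge0$, let

$$
X_\theta=\sum_{i\in\mathcal N^-:\,q_i>\theta}u_ix_i,\qquad Y_\theta=-d+\sum_{i\in\mathcal N^+:\,q_i>-\theta}u_ix_i,\qquad Z=\sum_{i\in\mathcal N^+}q_i^+u_ix_i.
$$

Dualizing the flow constraint gives

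$$
\begin{aligned}
f(x)&=\min_{\lambda\ge0}\Big\{-\lambda d+\sum_{i\in\mathcal N^+}(q_i+\lambda)^+u_ix_i+\sum_{i\in\mathcal N^-}(q_i-\lambda)^+u_ix_i\Big\}\\
&=Z+\min_{\lambda\ge0}\Big\{\int_0^\lambda Y_\theta\,d\theta+\int_\lambda^\infty X_\theta\,d\theta\Big\}=Z+\int_0^\infty\min\{X_\theta,Y_\theta\}\,d\theta.
\end{aligned}
$$

The last step holds because $Y_\theta$ is nondecreasing in $\theta$, while $X_\theta$ is nonincreasing and eventually zero. Only finitely many pairs of forms occur, and $Z=\min\{Z,Z\}$. $\square$

## 3. A Subexponential Lifting for the S-SFCF Polytope

**Theorem 1.** *There is an absolute constant $C$ such that, for all $N\ge1$ and $0\le\varepsilon\le1$, each of the following is $\varepsilon$-accurate for every instance with $N$ arcs and nonpositive demands:*

1. *a lifting with $m\le2^{C\tau}$ that depends only on $N$ and $\varepsilon$;*
2. *the monomial lifting of degree $\lfloor C\tau\rfloor$.*

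The proof uses two lemmas, which are proved in Section 6. For a set $I$ of arcs, write $\mathrm{OR}_I(x)=\min\{1,\sum_{i\in I}x_i\}$.

**Lemma 1.** *Let a polynomial have degree at most $D$ in each of $n$ variables and absolute value at most $1$ on $[0,1]^n$. Then the absolute values of its coefficients sum to at most $(3\cdot6^D)^n$.*

**Lemma 2.** *For each integer $1\le\rho\le N$ there is a space $W$ of functions on $\{0,1\}^N$, containing the constants and of dimension $2^{O(\sqrt{N\rho})}$, such that for every $I$ some $w_I\in W$ satisfies*

$$
|w_I-\mathrm{OR}_I|\le2^{1-\rho}\,\mathrm{OR}_I.
$$

*The polynomials of degree at most $6\sqrt{N\rho}$ have the same approximation property.*

We also use Jackson's theorem in one and two variables: a $1$-Lipschitz function on $[0,1]^n$, $n\le2$, is uniformly within $O(1/D)$ of a polynomial of degree at most $D$ (Newman and Shapiro, 1964).

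*Proof of Theorem 1.* By Propositions 1 and 3, it suffices to approximate $\min\{X,Y\}$ for all nonnegative forms $X$ and $Y$. The error must be relative, although the coefficients may span arbitrarily many orders of magnitude. We handle all magnitudes at once by an integral.

**An integral representation.** For $\lambda>0$, let $A=1-e^{-\lambda X}$ and $B=1-e^{-\lambda Y}$. Define

$$
\chi(A,B)=\frac{\min\{A,B\}^3}{\max\{A,B\}^2},\qquad\chi(0,0)=0.
$$

This function is Lipschitz on $[0,1]^2$, takes values in $[0,1]$, and satisfies $A^2B^2\chi(A,B)=\min\{A,B\}^5$. Put $\kappa=\int_0^\infty(1-e^{-v})^5v^{-2}dv\in(0,2]$. A change of variables, together with $AB\le\min\{1,\lambda\min\{X,Y\}\}$, gives

$$
\int_0^\infty A^2B^2\chi(A,B)\frac{d\lambda}{\lambda^2}=\kappa\min\{X,Y\},\qquad\int_0^\infty A^2B^2\frac{d\lambda}{\lambda^2}\le2\min\{X,Y\}. \tag{3}
$$

**Parameters.** The monomial lifting of degree $N$ spans all functions and is therefore exact. This settles $\varepsilon=0$. Otherwise let $\eta=\kappa\varepsilon/18$. Jackson's theorem gives a polynomial $\sum c_{ij}\alpha^i\beta^j$ of degree $D=O(1/\varepsilon)$ that is within $\eta/2$ of $\chi(1-\alpha,1-\beta)$ on $[0,1]^2$. By Lemma 1, $\sum|c_{ij}|\le18\cdot36^D$.

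Choose an integer $\rho=O(1/\varepsilon)$ such that $\delta:=2^{1-\rho}\le\eta/36^{D+1}$. If $\rho>N$, then $N=O(\tau)$ and the exact lifting suffices. Otherwise $\sqrt{N\rho}=O(\tau)$, and we let $W$ be either space from Lemma 2.

**Exponentials.** Let $Z=b+\sum_ia_ix_i$ be a nonnegative form. Let the random set $I$ contain each $i$ independently with probability $1-e^{-a_i}$. Then

$$
1-e^{-Z}=(1-e^{-b})+e^{-b}\,\mathbb E\,\mathrm{OR}_I.
$$

Replacing $\mathrm{OR}_I$ by $w_I$ gives a function $[Z]\in W$, continuous in the coefficients of $Z$, with

$$
\big|[Z]-(1-e^{-Z})\big|\le\delta\,(1-e^{-Z}). \tag{4}
$$

**The approximation.** Let $W^5$ be the span of all products of five members of $W$, and define

$$
G_\lambda=[\lambda X]^2\,[\lambda Y]^2\sum_{i,j}c_{ij}\big(1-[\lambda(iX+jY)]\big)\in W^5.
$$

By (4), the sum differs from $\chi(A,B)$ by at most $\eta/2+\delta\sum|c_{ij}|\le\eta$. (Sherstov (2018) uses a similar substitution into a combination of conjunctions, for symmetric functions and additive error.) The factor in front of the sum differs from $A^2B^2$ by at most $15\delta A^2B^2\le\eta A^2B^2$. Hence

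$$
|G_\lambda-A^2B^2\chi(A,B)|\le3\eta A^2B^2.
$$

By (3), the integral $g=\kappa^{-1}\int_0^\infty G_\lambda\lambda^{-2}d\lambda$ converges at every design. It lies in the finite-dimensional space $W^5$, and

$$
|g-\min\{X,Y\}|\le\frac{6\eta}{\kappa}\min\{X,Y\}=\frac\varepsilon3\min\{X,Y\}.
$$

Since $\varepsilon\le1$, the function $g/(1-\varepsilon/3)$ lies between $\min\{X,Y\}$ and $(1+\varepsilon)\min\{X,Y\}$.

For part 1, let $\phi$ list a basis of $W^5$, whose dimension is at most $(\dim W)^5=2^{O(\tau)}$. For part 2, take the polynomial space in Lemma 2, so that members of $W^5$ have degree at most $30\sqrt{N\rho}=O(\tau)$. $\square$

Positive demands can be included if a small expected shortfall is acceptable.

**Corollary 1.** *Let $0\le\varepsilon\le1$ and allow demands of either sign. There is a lifting with $m\le2^{O(\tau)}$ that has the following property. For every $(x,y)\in\mathcal R$, the point $(x,y/(1+\varepsilon))$ is the mean of a random binary design and flows that obey the variable upper bounds and violate the flow constraint of scenario $k$ by at most $\varepsilon\max\{d^k,0\}$ in expectation.*

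*Proof.* Add an incoming arc $0$. If $d^k>0$, give it capacity $d^k$ in scenario $k$ and reset that demand to zero. Otherwise give it capacity $1$. Let $\phi'$ be the lifting of Theorem 1 for $N+1$ arcs, and obtain $\phi$ by fixing $x_0=1$.

Setting $x_0=1$ and $y_0^k=\max\{d^k,0\}$ maps $\mathcal R$ into the relaxation defined by $\phi'$ for the new instance. Apply (1), and write the scaled point as the mean of a random feasible point. If $d^k>0$, the violation is at most the unused capacity of arc $0$, whose mean is $\varepsilon d^k/(1+\varepsilon)$. If $d^k\le0$, there is no violation. $\square$

## 4. Lower Bounds on the Number of Linking Variables

**Theorem 2.** *Fix $0<\bar\varepsilon<1/(e-1)$. There are positive constants $c,C_0,K_0,N_0$ with the following property. For all $N\ge N_0$, $K\ge K_0$ and $0\le\varepsilon\le\bar\varepsilon$, there is an instance with $N$ incoming arcs, no outgoing arcs, $K$ scenarios, deterministic capacities in $\{1,2\}$ and negative integer demands, for which:*

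1. *every $\varepsilon$-accurate lifting has $m\ge2^{c\tau}$;*
2. *every $\varepsilon$-accurate monomial lifting has degree at least $c\tau$;*
3. *every $\varepsilon$-accurate L-shaped formulation has $m\ge\min\{2^{c\tau},K/N^{C_0}\}$.*

*If $\bar\varepsilon\le1/12$, one may take $K_0=2$ and $C_0=4$.*

Copying all flows into $z$ gives an exact formulation with $m=NK$. The second term in part 3 is thus optimal up to a polynomial in $N$.

We first describe the form of the hard instances. Set aside $r$ disjoint groups of arcs, where group $j$ consists of $n_j$ quadruples, and let $\Omega=\prod_j\{0,\dots,n_j\}$. A *selection* picks one arc from each quadruple. Given a selection, let $s(x)\in\Omega$ count the open selected arcs in each group.

An instance with $K\ge J$ scenarios *realizes* functions $F_1,\dots,F_J:\Omega\to\mathbb R_+$ if it has $\lfloor K/J\rfloor$ disjoint $J$-tuples of scenarios with the following property. For every tuple and every selection, $F_k(s(x))$ is a recourse function of the $k$th scenario of the tuple.

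Label the arcs of quadruple $\beta$ by $(\beta,h,\sigma)$, where $h\in\{1,2\}$ and $\sigma\in\{-1,1\}$. Let $\xi=(\xi_{\beta h})$ be a uniformly random vector of signs. The design $x(\xi)$ gives arc $(\beta,h,\sigma)$ the value $(1+\sigma\xi_{\beta h})/2$ and closes all arcs outside the groups. Given a selection and a function $g$ of $\xi$, write

$$
\bar g(s)=\mathbb E\big[g(\xi)\mid s(x(\xi))=s\big],\qquad s\in\Omega.
$$

The next three lemmas are proved in Sections 7 and 8.

**Lemma 3.** *Let $V$ be a space of functions of $\xi$ of dimension at most $D$, let $\mathcal E$ be an event, and let $t\ge1$ be an integer. Some selection has both of the following properties.*

1. *For every $g\in V$, the function $\bar g$ is within $\|g\|_\infty\sqrt{3|\Omega|D2^{-t}}$ on $\Omega$ of a polynomial of degree at most $t$.*
2. *For every $s\in\Omega$, $\ \Pr(\mathcal E\mid s(x(\xi))=s)\le3|\Omega|\Pr(\mathcal E)$.*

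*Moreover, if $g$ is a polynomial of degree at most $t$, then so is $\bar g$, for every selection.*

**Lemma 4.** *Let $Q$ be a univariate polynomial of degree at most $t$ with $|Q|\le1$ on $\{0,\dots,n\}$. For every integer $0\le l<n$,*

$$
|Q(l+1)-Q(l)|=O\big(t/\sqrt{(l+1)(n-l)}\big).
$$

**Lemma 5.** *Let $n\ge4$ and $0\le a\le n/4$ be integers. Let $P$ be a polynomial of degree at most $t$ with $|P(s)|\le1+\|s-a\mathbf1\|_1$ on $\{0,\dots,n\}^r$. Then, on the box $a\mathbf1+\{0,1,2\}^r$, the polynomial $P$ is within $C_r\,t/\sqrt{n(a+1)}$ of an affine function, where $C_r$ depends only on $r$.*

Lemma 3 lets us convert a small formulation into polynomials of low degree.

**Proposition 4.** *Suppose that an instance realizes $F_1,\dots,F_J$, that $L$ is affine with $\sum_kF_k\le L$ on $\Omega$, and that the instance has an $\varepsilon$-accurate L-shaped formulation with $m$ linking variables. For every integer $t\ge1$ there are polynomials $P_k$ of degree at most $t$ such that, on $\Omega$,*

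$$
P_k\ge F_k-\Delta,\qquad\sum_kP_k\le(1+\varepsilon)L+J\Delta, \tag{5}
$$

*where*

$$
\Delta=(1+\varepsilon)\big(\max_\Omega L\big)\Big(\sqrt{3|\Omega|(N+m+1)2^{-t}}+3|\Omega|\mu\Big),\qquad\mu=\frac m{\lfloor K/J\rfloor}. \tag{6}
$$

*For a lifting one may take $\mu=0$. For a monomial lifting of degree at most $t$ one may take $\Delta=0$.*

*Proof.* Take $\phi$ and $E$ from Proposition 2. Each $E(x)$ meets at most $m$ tuples. Hence there is a tuple for which the event $\mathcal E$ that $E(x(\xi))$ meets it has probability at most $\mu$. For a lifting, $\mathcal E$ is empty.

Let $V$ consist of the functions $v(x(\xi))\mathbf 1_{\xi\notin\mathcal E}$ with $v\in V_\phi$. Its dimension is at most $N+m+1$. Neither $V$ nor $\mathcal E$ depends on a selection, so we may now fix a selection by Lemma 3.

Apply Proposition 2 to the tuple, with $f_k=F_k(s(x))$ and $\ell=L(s(x))$, to obtain $g_k\in V_\phi$. Let $G_k(\xi)$ equal $g_k(x(\xi))$ outside $\mathcal E$ and $f_k(x(\xi))$ on $\mathcal E$. At every $\xi$ we have $G_k\ge f_k\ge0$ and $\sum_kG_k\le(1+\varepsilon)\ell$. Therefore

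$$
\bar G_k\ge F_k,\qquad\sum_k\bar G_k\le(1+\varepsilon)L,\qquad\|G_k\|_\infty\le(1+\varepsilon)\max_\Omega L.
$$

Apply the first property in Lemma 3 to $G_k\mathbf 1_{\xi\notin\mathcal E}\in V$, and use the second to bound the conditional mean of $G_k\mathbf 1_{\xi\in\mathcal E}$. This shows that $\bar G_k$ is within $\Delta$ of a polynomial $P_k$ of degree at most $t$, which gives (5). For a monomial lifting of degree at most $t$, the function $G_k$ has degree at most $t$, and we take $P_k=\bar G_k$. $\square$

*Proof of Theorem 2.* All constants may depend on $\bar\varepsilon$. Each of the $r$ groups has $n=\lfloor N/(4r)\rfloor$ quadruples. Leftover arcs have capacity $1$, and leftover scenarios are copies of the first.

We will choose an integer $0\le a\le n/4$ with $\sqrt{n(a+1)}\ge c'\tau$ for a constant $c'>0$. We will also choose $F_k$ and $L$ as in Proposition 4, and distributions $\nu_k$ on $a\mathbf1+\{0,1,2\}^r$ with a common mean $\bar s$, such that

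$$
\sum_k\mathbb E_{\nu_k}F_k\ge(1+\varepsilon)L(\bar s)+\delta_0 \tag{7}
$$

for a constant $\delta_0>0$.

**Case 1: $\varepsilon\le1/12$.** Let $r=J=2$, and let $a$ be the largest integer in $[0,n/4]$ with $4(4a+3)\varepsilon\le1$. Then $a+1\ge\min\{n/4,1/(28\varepsilon)\}$, which gives the required bound on $\sqrt{n(a+1)}$.

Give group 1 capacity $1$ and group 2 capacity $2$. The two scenarios of each tuple have demands $-(a+1)$ and $-(3a+2)$. Prices in $\{0,1\}$, supported on selected arcs, realize

$$
F_1=\min\{s_1,\,a+1\},\qquad F_2=\min\{s_1+2s_2,\,3a+2\}.
$$

The integers $s_1-(a+1)$ and $s_1+2s_2-(3a+2)$ have opposite parity, so their absolute values sum to at least $1$. The identity $2\min\{v,w\}=v+w-|v-w|$ now gives

$$
F_1+F_2\le L:=s_1+s_2+2a+1.
$$

Let $\nu_1$ be uniform on $\{(a+1,a),(a+1,a+1)\}$, and let $\nu_2$ be uniform on $\{(a+2,a),(a,a+1)\}$. Both have mean $\bar s=(a+1,a+\frac12)$. The left side of (7) is $4a+3$, while $L(\bar s)=4a+\frac52$ and $\varepsilon L(\bar s)\le\frac14$. Thus (7) holds with $\delta_0=\frac14$.

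**Case 2: $1/12<\varepsilon\le\bar\varepsilon$.** Here $\tau\le\sqrt{12N}$, so we take $a=0$ and use a standard gap example for maximum coverage. Let $r=p^2$ for a constant $p\ge2$. All capacities are $1$ and all demands are $-1$. For each of the $J=\binom rp$ sets $I$ of $p$ groups, prices in $\{0,1\}$ realize $F_I=\min\{1,\sum_{j\in I}s_j\}$.

The sequence $\psi(j)=1-\binom{r-j}p/\binom rp$ is nondecreasing and concave. Hence

$$
\sum_IF_I(s)=J\psi(|\operatorname{supp}s|)\le L(s):=J\Big[\psi(p)+\big(\psi(p+1)-\psi(p)\big)\Big(\sum_js_j-p\Big)\Big].
$$

Under $\nu_I$, one uniformly chosen coordinate in $I$ equals $1$ and the other coordinates in $I$ equal $0$. The coordinates outside $I$ are independent Bernoulli variables with mean $1/p$. Every $\nu_I$ has mean $\bar s=\mathbf1/p$. The left side of (7) is $J$, and $L(\bar s)=J\psi(p)$. Since $\psi(p)\to1-1/e$, we can fix $p$ with $(1+\bar\varepsilon)\psi(p)<1$. This gives (7).

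**Completing both cases.** Take $t=\lfloor c_1\sqrt{n(a+1)}\rfloor$ for a small constant $c_1>0$, and apply Proposition 4. Suppose that $\Delta\le1$. By (5),

$$
-1\le P_k-F_k\le(1+\varepsilon)L-\sum_jF_j+2J.
$$

The functions $F_j$ and $L$ have bounded Lipschitz constants, and the right side is bounded by a constant at $s=a\mathbf1$. (In Case 1 this uses $\varepsilon(4a+1)\le\frac14$.) Therefore

$$
|P_k(s)-F_k(a\mathbf1)|=O(1+\|s-a\mathbf1\|_1)\quad\text{on }\Omega.
$$

By Lemma 5, each $P_k$ is within $O(c_1)$ of an affine function on the box that supports the $\nu_k$. As these distributions have the same mean, (5) gives

$$
\sum_k\mathbb E_{\nu_k}F_k\le\sum_k\mathbb E_{\nu_1}P_k+J\Delta+O(c_1)\le(1+\varepsilon)L(\bar s)+2J\Delta+O(c_1).
$$

Fix $c_1$ so that the last term is at most $\delta_0/2$. Comparison with (7) shows that in all cases

$$
\Delta\ge\min\{1,\delta_0/(4J)\}.
$$

This rules out monomial liftings of degree at most $t$, which proves part 2. Next, $\max_\Omega L=O(N)$ and $|\Omega|\le N^r$. By (6), there is a constant $c_2>0$ such that

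$$
N+m+1\ge c_2\,2^tN^{-r-2}\qquad\text{or}\qquad\mu\ge c_2N^{-r-1}.
$$

Since $t\ge\lfloor c_1c'\tau\rfloor$ and $\tau\ge\sqrt N$, the first alternative gives $m\ge2^{c\tau}$ for large $N$. The second gives $m\ge K/N^{r+2}$ for large $N$, and it cannot occur for a lifting. This proves parts 1 and 3. $\square$

**Remark 1.** For nodes without outgoing arcs, the constant $1/(e-1)$ cannot be increased. The formula in Proposition 3 then shows that recourse functions are nonnegative, monotone and submodular. For such a function, the expectation under any distribution is at most $e/(e-1)$ times the expectation under the product distribution with the same marginals (Calinescu et al., 2007; Agrawal et al., 2012). The argument of Proposition 1, applied with that product distribution, shows that $m=0$ is $\frac1{e-1}$-accurate. The worst-case number of added variables thus drops from $2^{\Theta(\sqrt N)}$ to zero at this value.

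**Remark 2.** The two-scenario polytope of Case 1 is otherwise well behaved. Every single-scenario facet is a facet of it, by Proposition 10 of Mildebrath et al. (2019). It also has an extended formulation of size $O(N^3)$. Indeed, its vertices are integral, so it is a projection of the path polytope of the dynamic program that scans the arcs and records the two total flows.

With arcs in both directions, no constant accuracy removes the need for superpolynomially many variables.

**Theorem 3.** *Fix $\varepsilon>0$ and let $K=\lfloor\varepsilon\rfloor+2$. For all sufficiently large $N$, there is an instance with $N$ arcs, $K$ identical scenarios and zero demands for which every $\varepsilon$-accurate lifting has $m\ge2^{cN^{1/(4K+2)}}$. Here $c>0$ depends only on $\varepsilon$.*

*Proof.* Constants may depend on $\varepsilon$. Let $n$ be the largest integer with $4(n^{2K+1}+Kn)\le N$, and let $M=n^2$. Group $0$ has $nM^K$ quadruples of incoming arcs of capacity $1$. For $k=1,\dots,K$, group $k$ has $n$ quadruples of outgoing arcs of capacity $M^k$. Leftover arcs are incoming, with capacity $1$.

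In scenario $k$, give price $1$ to the selected arcs of group $0$, price $0$ to the selected arcs of group $k$, and price $-1$ to all other arcs. By the formula in Proposition 3, this realizes $F_k=\min\{s_0,M^ks_k\}$. Considering $s_k=0$ and $1\le s_k\le n$ separately gives

$$
F_k\le\min\{s_0,nM^k\}-\min\{s_0,nM^{k-1}\}+nM^{k-1}s_k.
$$

Summing over $k$ shows that $\sum_kF_k\le L:=s_0+n^{-1}\sum_kM^ks_k$.

Let $t=\lfloor c_1\sqrt n\rfloor$, and suppose that an $\varepsilon$-accurate lifting has $m\le2^{t/2}$. For large $N$, Proposition 4 applies with $\Delta\le1$, so that $-1\le P_k\le(1+\varepsilon)L+2K$ on $\Omega$. Write $P_k(i,j)$ for the value at $s_0=i$ and $s_k=j$, with all other coordinates zero. Define the polynomial

$$
Q_k(i)=\frac{P_k(i,0)-P_k(0,0)}i.
$$

It is bounded by a constant on $\{1,\dots,nM^K\}$.

The polynomial $(i,j)\mapsto M^{-k}P_k(iM^k,j)$ is $O(1+i+j)$ on $\{0,\dots,n\}^2$. By Lemma 5 with $a=0$, its mixed difference on $\{0,1\}^2$ is $O(c_1)$. Since $P_k(M^k,1)\ge M^k-1$ and $P_k(0,1)=O(M^k/n)$, we obtain

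$$
Q_k(M^k)\ge\frac{P_k(M^k,1)-P_k(0,1)}{M^k}-O(c_1)\ge1-O(c_1)-O(1/n).
$$

For $k<K$, apply Lemma 4 with $l=0$ along the progression $M^k+j(M^K-M^k)$, $0\le j\le n$. This gives $|Q_k(M^K)-Q_k(M^k)|=O(c_1)$. Hence

$$
\sum_kQ_k(M^K)\ge K-O(c_1)-O(1/n).
$$

By (5), the same sum is at most $1+\varepsilon+2K/M^K$. Since $K>1+\varepsilon$, this is a contradiction for small $c_1$ and large $N$. Thus $m>2^{t/2}$, and $n=\Theta(N^{1/(2K+1)})$ gives the stated bound. $\square$

## 5. Conclusion and Future Work

For the S-SFCF polytope with nonpositive demands, large $N$, and $\varepsilon\le\bar\varepsilon<1/(e-1)$, the worst-case number of first-stage variables that make single-scenario inequalities $\varepsilon$-accurate is $2^{\Theta(\min\{N,\sqrt{N/\varepsilon}\})}$. Monomials are optimal up to a logarithmic factor in the exponent.

These are statements about formulations of a polytope. A lifting chosen after the prices are known can use the $K$ recourse functions themselves (cf. Zhang and Jiang, 2026, Proposition 3). We also make no claim about the time needed to optimize over a lifted block.

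Two questions remain open. The first is the correct exponent for nodes with arcs in both directions and large fixed $\varepsilon$, where our bounds place $\log m$ between constant multiples of $N^{1/(4\lfloor\varepsilon\rfloor+10)}$ and $\sqrt N$. The second is whether a comparable theorem holds for positive demands that must be met exactly, a case that Corollary 1 does not cover.

# Electronic Companion

## 6. Proofs of Lemma 1 and Lemma 2

Let $T_j$ denote the Chebyshev polynomial of degree $j$.

*Proof of Lemma 1.* Expand the polynomial in products of the shifted polynomials $T_j(2v-1)$, $0\le j\le D$. By orthogonality, each coefficient in this expansion has absolute value at most $2^n$. The monomial coefficients of $T_j(2v-1)$ alternate in sign, so their absolute values sum to $T_j(3)\le6^j$. The total is at most $\big(2\sum_{j\le D}6^j\big)^n\le(3\cdot6^D)^n$. $\square$

The degree bound in Lemma 2 is known (Kahn et al., 1996; Buhrman et al., 1999), and the product below follows the Chebyshev construction of Sherstov (2018). The passage to low dimension by random projection is as in Lee and Shraibman (2009). We give the proof because we need the error to vanish wherever $\mathrm{OR}_I$ does.

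*Proof of Lemma 2.* For $j=1,\dots,\rho$, let $m_j=\lceil\sqrt{N/j}\rceil$ and define

$$
p_j(s)=T_{m_j}\Big(1-\frac sj\Big(1-\cos\frac\pi{2m_j}\Big)\Big).
$$

Then $p_j(0)=1$ and $p_j(j)=0$. Since $(1-\cos(\pi/(2m_j)))/j\le\pi^2/(8N)<2/N$, we also have $|p_j|\le1$ on $[0,N]$. Next let

$$
p_0(s)=\frac{T_{m_\rho}(1+(\rho-s)/N)}{T_{m_\rho}(1+\rho/N)}.
$$

The denominator is at least $1+m_\rho^2\rho/N\ge2$. Hence $p_0(0)=1$, $|p_0|\le1$ on $[0,N]$, and $|p_0|\le\frac12$ on $[\rho,N]$.

The product $p=p_0^\rho\,p_1\cdots p_\rho$ has degree $D\le6\sqrt{N\rho}$, because $m_j\le2\sqrt{N/j}$. It satisfies $p(0)=1$, $|p|\le1$ on $[0,N]$, and $|p(s)|\le2^{-\rho}$ for $s=1,\dots,N$. Thus $1-p(\sum_{i\in I}x_i)$ is within $2^{-\rho}\mathrm{OR}_I$ of $\mathrm{OR}_I$. This proves the claim about polynomials.

For the dimension bound, write $1-p(Nv)=v\sum_{j<D}c_jv^j$. By Lemma 1, $\sum_j|c_j|\le H:=6^{D+1}$. Define

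$$
\alpha_x=\bigoplus_{j<D}\sqrt{|c_j|}\,\Big(\frac x{\sqrt N}\Big)^{\otimes j},\qquad\beta_I=\bigoplus_{j<D}\operatorname{sgn}(c_j)\sqrt{|c_j|}\,\Big(\frac{\mathbf1_I}{\sqrt N}\Big)^{\otimes j}.
$$

These $2^{N+1}$ vectors have squared norm at most $H$. With $v=N^{-1}\sum_{i\in I}x_i$, they satisfy $v\langle\alpha_x,\beta_I\rangle=1-p(Nv)$.

By the lemma of Johnson and Lindenstrauss (1984), any $M$ vectors in a Euclidean unit ball admit a linear map into $O(\delta^{-2}\log M)$ dimensions that changes each inner product by at most $\delta$. Hence some linear map $\Pi$ into $O(N4^\rho H^2)$ dimensions changes every $\langle\alpha_x,\beta_I\rangle$ by at most $2^{-\rho}$.

Set $w_I(x)=v\langle\Pi\alpha_x,\Pi\beta_I\rangle$. Since $0\le v\le\mathrm{OR}_I(x)$, we obtain $|w_I-\mathrm{OR}_I|\le2^{1-\rho}\mathrm{OR}_I$. Every $w_I$ lies in the span $W$ of the constant $1$ and the functions $x\mapsto x_i(\Pi\alpha_x)_l$. Finally, $\dim W=O(N^24^\rho H^2)=2^{O(\sqrt{N\rho})}$. $\square$

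## 7. Proof of Lemma 3

The argument adapts the Fourier calculation in the pattern matrix method of Sherstov (2011).

*Proof.* Choose the selected arcs $(\beta,h_\beta,\sigma_\beta)$ independently and uniformly. Let $\zeta_\beta\in\{0,1\}$ be the state of the selected arc of quadruple $\beta$, so that $\xi_{\beta h_\beta}=\sigma_\beta(2\zeta_\beta-1)$. Conditional on the counts $s$, the vector $\zeta$ is uniform among the binary vectors with those counts. The other coordinates of $\xi$ remain independent and uniform.

For a set $A$ of quadruples, let

$$
\Psi_A(s)=\mathbb E\Big[\prod_{\beta\in A}(2\zeta_\beta-1)\;\Big|\;s\Big].
$$

This function does not depend on the selection, and $|\Psi_A|\le1$ on $\Omega$. It is a polynomial in $s$ of degree at most $|A|$. Indeed, the groups are conditionally independent, and a product of $i$ distinct $\zeta_\beta$ from group $j$ has conditional mean $\binom{s_j}i/\binom{n_j}i$.

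Write $g(\xi)=\sum_T\hat g(T)\prod_{(\beta,h)\in T}\xi_{\beta h}$, and let $T(A)=\{(\beta,h_\beta)\mid\beta\in A\}$. Then

$$
\bar g(s)=\sum_A\hat g(T(A))\,\Psi_A(s)\prod_{\beta\in A}\sigma_\beta. \tag{8}
$$

The terms with $|A|\le t$ form a polynomial of degree at most $t$. Call the remaining sum $R_g(s)$. It vanishes if $g$ has degree at most $t$, which proves the last claim of the lemma.

Averaging over the signs $\sigma_\beta$ removes the cross terms from $R_g(s)^2$. A fixed set $T$ has the form $T(A)$ with probability at most $2^{-|T|}$. By Parseval's identity,

$$
\mathbb E\,R_g(s)^2\le2^{-t}\sum_T\hat g(T)^2=2^{-t}\|g\|_2^2,
$$

where $\|\cdot\|_2$ refers to the uniform distribution of $\xi$. Let $v_1,v_2,\dots$ be an orthonormal basis of $V$. By Markov's inequality, with probability at least $2/3$,

$$
\sum_l\sum_{s\in\Omega}R_{v_l}(s)^2\le3|\Omega|D2^{-t}.
$$

Since $R_g$ is linear in $g$, the Cauchy–Schwarz inequality then gives $|R_g(s)|\le\|g\|_2\sqrt{3|\Omega|D2^{-t}}$ for all $g\in V$ and $s\in\Omega$. This implies the first property.

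Averaging (8) over selections, with $g=\mathbf 1_{\mathcal E}$, shows that $\Pr(\mathcal E\mid s)$ has mean $\Pr(\mathcal E)$ for every $s$. By Markov's inequality, $\sum_s\Pr(\mathcal E\mid s)\le3|\Omega|\Pr(\mathcal E)$ with probability at least $2/3$. Some selection therefore has both properties. $\square$

## 8. Proofs of Lemma 4 and Lemma 5

We use the following case of Theorem 1.1 of Nayak and Wu (1999), which extends a theorem of Paturi (1992). If a real polynomial $p$ takes values in $[-\frac13,\frac43]$ on $\{0,\dots,n\}$, and $p(l)\le\frac13$ and $p(l+1)\ge\frac23$ for an integer $0\le l<n$, then $\deg p\ge c_0\sqrt{(l+1)(n-l)}$ for an absolute constant $c_0>0$.

*Proof of Lemma 4.* Let $\eta=|Q(l+1)-Q(l)|$, and assume that $\eta>0$. Note that $\eta\le2$. There is a $(1/\eta)$-Lipschitz function from $[-1,1]$ to $[0,1]$ that equals $0$ at $Q(l)$ and $1$ at $Q(l+1)$. By Jackson's theorem, it is within $1/3$ of a polynomial of degree $O(1/\eta)$. Composing that polynomial with $Q$ gives a polynomial of degree $O(t/\eta)$ to which the theorem of Nayak and Wu applies. Rearranging the resulting inequality proves the lemma. $\square$

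*Proof of Lemma 5.* Let $v$ be $e_i$, or $e_i+e_j$ with $i\ne j$. Let $w$ be a point such that $w-v$, $w$ and $w+v$ all lie in the box. The coordinates of $w$ on the support of $v$ then equal $a+1$. The polynomial

$$
Q(h)=\frac{P(w+hv)-P(w)}h
$$

has degree at most $t$. By the growth assumption, $|Q(h)|\le4r+4$ for all nonzero integers $h$ with $-(a+1)\le h\le n-a-1$.

The odd integers in this range form an arithmetic progression in which $-1$ and $1$ are consecutive. It has at least $(a+1)/2$ negative terms and at least $n/4$ positive terms. Lemma 4, applied along this progression, gives

$$
|P(w+v)-2P(w)+P(w-v)|=|Q(1)-Q(-1)|=O\Big(\frac{rt}{\sqrt{n(a+1)}}\Big). \tag{9}
$$

Consider the linear map that sends a function on $\{0,1,2\}^r$ to the list of all these second differences. Its kernel consists exactly of the affine functions. Indeed, vanishing second differences in the directions $e_i$ make the function multi-affine, and vanishing second differences in the directions $e_i+e_j$ then make all its mixed derivatives zero.

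The map depends only on $r$ and acts on a finite-dimensional space. The uniform distance from a function to its kernel is therefore at most a constant, depending only on $r$, times the largest second difference. Together with (9), this proves the lemma. $\square$
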